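# Structure Learning in Factored MDPs without the Independence Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We present Score-and-Bid, a model based algorithm for factored MDPs in which the factors of the next state may depend on one another through an unknown acyclic graph. It is given neither the graph, nor its order, nor its in-degree $K$, nor a mixing time. With $n$ factors of $d$ values each, its return is within $2\epsilon$ of optimal after $\tilde O\big(\binom{2n}{K}n^2|A|d^{K+1}T(\epsilon)/\epsilon\big)$ steps, where $T(\epsilon)$ is the $\epsilon$-return mixing time. This improves the guarantee of Chakraborty and Stone for LSE-RMax, while removing its independence criterion, its condition on the planning horizon, and ergodicity. For fixed $K\ge2$ and $d\ge20$, the bound is optimal up to one factor of $n$ and logarithms.

## 1. Introduction

A Markov Decision Process whose states are vectors of $n$ factors is too large to learn one state at a time. In a factored MDP (FMDP), a Dynamic Bayesian Network (DBN) describes the transitions, and each factor has at most $K$ parents. This paper concerns learning to act well when the parents are unknown.

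Factored-E³ (Kearns & Koller, 1999) is given the DBN. SLF-RMax (Strehl et al., 2007) and Met-RMax (Diuk et al., 2009) learn it, given $K$. LSE-RMax (Chakraborty & Stone, 2011) dispenses with $K$ in ergodic FMDPs. In exchange it needs a mixing time $T(\epsilon)$ satisfying their Condition 1, under which every model that omits a parent must plan badly. Guo & Brunskill (2017) handle an unknown in-degree, and also irrelevant factors, under diameter and superset assumptions. The closest regret bound we know of is that of Rosenberg & Mansour (2021). It requires $K$, and yields a learning time proportional to $\binom nK^2n^2d^{2K+1}/\epsilon^2$ times the squared diameter.

All these structure learning results assume the *independence criterion*: the next factors are independent given the current state and action. This excludes *synchronic arcs* (Boutilier, 1997), which join factors within a time step, as when a fault cascades through a network between two observations. If the order of these arcs is unknown, two candidate networks predict the same factor from different information. Parent sets can then no longer be compared one factor at a time, which is how the earlier algorithms work.

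We treat four problems. The first two are the Sequential Structure Learning Problem (SSLP) and the Structure Learning Problem (SLP) of Chakraborty & Stone. The table gives the steps needed for a return of $U^*-O(\epsilon)$, where $U^*$ is the optimal return. It omits a common factor $|A|$, powers of $K$, and logarithms.

| Problem | LSE-RMax (with Condition 1) | Score-and-Bid |
|---|---|---|
| 1. SSLP | $n^4d^KT(\epsilon)^3/\epsilon^7$ | $n\,d^{K+1}T(\epsilon)/\epsilon$ |
| 2. SLP | $\binom n{2K}n^5d^{2K}T(\epsilon)^3/\epsilon^7$ | $\binom nKn^2d^{K+1}T(\epsilon)/\epsilon$ |
| 3. Unknown synchronic arcs | not covered | $\binom{2n}Kn^2d^{K+1}T(\epsilon)/\epsilon$ |
| 4. As 3, with decision trees of depth $K$ | not covered | $\binom{2n}Kn^2d^{2K+1}T(\epsilon)/\epsilon$ |

The main contribution is problem 3, for which we know of no earlier bound polynomial in $n$, together with a nearly matching lower bound. The results concern samples only, since the algorithm searches exhaustively over models. In SSLP our bound has one more factor of $d$ than the one stated for LSE-RMax.

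Section 2 fixes the setting. Sections 3 and 4 learn the probability tables and the structure, and Section 5 proves the main theorem. Section 6 gives lower bounds, and Section 7 lists what remains open.

## 2. Background and Concepts

The state set is $S=\{0,\dots,d-1\}^n$ with $d\ge2$, the action set $A$ is finite, and the reward $R:S\times A\to[0,1]$ is known. Action $a$ leads from $x$ to $y$ with probability $P_a(y|x)$. The learner follows one trajectory, earning $R_u$ at step $u$. Its *return* at time $t$ is $\frac1t\sum_{u\le t}R_u$.

In problem 3,
$$P_a(y|x)=\prod_{i=1}^nP_{i,a}\big(y_i\mid (x,y)_{Par_{i,a}}\big).$$
Here $Par_{i,a}$ consists of at most $K$ coordinates of $x$ and $y$, with $1\le K\le n$, and the arcs within $y$ are acyclic. For example, $y_i=y_{i-1}\wedge x_i$ has in-degree 2, although $y_n$ depends on all of $x$.

**Structures.** One notation covers all four problems. A *cell* of factor $i$ is a pair $c=(i,C)$ with $C\subseteq S\times S$. It is *active* at $(x,y)$ if $(x,y)\in C$. A *structure* $G$ is a set of cells with two properties:

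- At each $(x,y)$, exactly one cell of each factor is active.
- For some order of the factors, the activity of a cell of factor $i$ depends only on $x$ and the coordinates of $y$ preceding $i$.

A *table* $\theta$ gives each cell a distribution $\theta_c$ on $\{0,\dots,d-1\}$. A structure and a table define the kernel
$$Q^{G,\theta}(y|x)=\prod_{c=(i,C)\in G\text{ active at }(x,y)}\theta_c(y_i).\tag{1}$$

For each *level* $k\in\{1,\dots,n\}$ and action $a$, the learner has a nonempty class $\mathcal G_{k,a}$ of structures. Each has at most $\sigma_k$ cells, and their indicator vectors, indexed by cells, span a space of dimension at most $D_k$. The FMDP *has level $K$* if every $P_a$ has the form (1) with a structure $G_a^*\in\mathcal G_{K,a}$. We write $\theta^*$ for the true tables.

In all four problems $\sigma_k=nd^k$. We pad parent sets and tree branches to size exactly $k$ with coordinates of $x$.

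1. The parents are the first $k$ entries of a known list of coordinates of $x$. There is one structure, so $D_k=1$.
2. The parents are any $k$ coordinates of $x$. An indicator vector is a sum of vectors, each determined by one factor and its parent set, so we may take $D_k=n\binom nk$.
3. With synchronic arcs, the same argument gives $D_k=n\binom{2n}k$.
4. Each factor has a decision tree of depth $k$, the representation used by Degris et al. (2006). Its $d$-way splits may test $x$ or preceding coordinates of $y$. The cells are the leaves, and counting possible leaves gives $D_k=n\binom{2n}kd^k$.

A basis chosen among the indicator vectors covers every cell in use. Hence $\mathcal G_{k,a}$ uses at most $\sigma_kD_k$ cells and has at most $(1+\sigma_kD_k)^{\sigma_k}$ members.

**The benchmark.** Call $\rho$ *$H$-attainable* if some $h:S\to[0,H]$ satisfies
$$\rho+h(x)\le\max_a\Big\{R(x,a)+\sum_yP_a(y|x)h(y)\Big\}\quad\text{for all }x.\tag{2}$$
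Evaluating (2) at a maximizer of $h$ shows that $\rho\le1$. In a weakly communicating FMDP, and so in an ergodic one, $U^*$ satisfies (2) with equality for an optimal bias function $h$ (Puterman, 1994). There $H$ can be taken to be the bias span. Mixing times fit the same definition.

**Lemma 2.1.** *Suppose a stationary policy $\pi$ has expected $T'$-step return within $\epsilon$ of $U$, from every state and for all $T'\ge T$. Then $U-\epsilon$ is $6\epsilon T$-attainable.*

*Proof.* Let $V_j$ be the expected total reward of $\pi$ over $j$ steps, and let $h=\frac1T\sum_{j=0}^{T-1}V_j$. Then $R^\pi+P^\pi h-h=V_T/T\ge U-\epsilon$. Since $V_j=V_{j+T}-(P^\pi)^jV_T$, we have $|V_j-jU|\le3\epsilon T$ for $j<T$. So $h$ has span at most $6\epsilon T$, and we subtract its minimum. □

For an optimal policy and $U=U^*$, the least such $T$ is the *$\epsilon$-return mixing time* $T(\epsilon)$.

**Tools.** Let $\Delta(p,q)=\sum(\sqrt p-\sqrt q)^2=2-2\sum\sqrt{pq}$ be the squared Hellinger distance. It is at most $\mathrm{KL}(p\|q)$ and at most $\|p-q\|_1$. For $0\le w\le1$,
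$$\Delta(p,q)\le2\Delta(p,p')+2\Delta(p',q),\qquad \mathbb E_qw\le2\mathbb E_pw+2\Delta(p,q).\tag{3}$$
For product distributions the quantities $1-\Delta/2$ multiply. So if $s=\sum_u\Delta(p_u,q_u)$, then
$$\tfrac34\min(1,s)\le\Delta(\otimes p_u,\otimes q_u)\le s.\tag{4}$$
We also use two standard inequalities.

- *Ville's inequality.* If $\mathbb E[e^{Z_u}\mid\text{past}]\le1$ for all $u$, then with probability at least $1-e^{-z}$ every partial sum of the $Z_u$ is at most $z$.
- *Method of types* (Cover & Thomas, 2006, Theorem 11.2.1). If $\bar p$ is the empirical law of $m$ independent draws from a law $p$ on $d$ values, then $m\,\mathrm{KL}(\bar p\|p)\le d\ln(m+1)+z$ with probability at least $1-e^{-z}$.

The notation $\tilde O$ hides powers of $K$ and logarithms of all parameters, including $1/\delta$.

## 3. Table Learning Problem

In this section and the next we fix a level and drop its index. We fix $N\ge2$ and $0<\delta<1$, and put
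$$\iota=\ln\big(8|A|\sigma DdN^2/\delta\big)\ge\max(4,\ 2+\log_2N).$$
The learner receives at most $N$ transitions $(x_u,a_u,y_u)$. The pair $(x_u,a_u)$ may depend on the past in any way, and $y_u$ is drawn from $P_u=P_{a_u}(\cdot|x_u)$.

### 3.1. Table Learning Algorithm

Every action has its own copy of each cell of its class. A cell of factor $i$ is *visited* when its action is taken and the cell is active. It then records $y_i$.

Let $m_c$ be the largest power of two not exceeding the number of visits to $c$, or $0$ if there are none. The *estimate* and *radius* of $c$ are
$$\hat\theta_c(v)=\frac{1+\#\{\text{occurrences of }v\text{ in the first }m_c\text{ records}\}}{m_c+d},\qquad b_c=\frac{4d\iota}{\max(1,m_c)}.$$
We say $c$ is *refreshed* when $m_c$ changes. Three facts follow from the definitions:

- A cell is refreshed at most $\iota$ times.
- The radii in force at its visits sum to at most $4d\iota^2$.
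- Always $\hat\theta_c(v)\ge e^{-\iota}$.

Let $\hat Q^G_u=Q^{G,\hat\theta}(\cdot|x_u)$, using the estimates for $a_u$ held before transition $u$. The *excess loss* of $G$ so far is
$$\Lambda_a(G)=\sum_{u:\,a_u=a}\ln\frac{P_u(y_u)}{\hat Q_u^G(y_u)}.$$

**Lemma 3.1.** *Suppose the FMDP has this level. With probability at least $1-|A|(\sigma N+1)e^{-\iota}$, the following hold at all times and for all $a$: $\Delta(\theta^*_c,\hat\theta_c)\le b_c$ for every $c\in G_a^*$, and $\Lambda_a(G_a^*)\le37\sigma d\iota^3$.*

*Proof.* Reveal each $y_u$ in the order of $G^*_{a_u}$. A cell of this structure is known to be active before its factor is drawn. Its records can therefore be taken from an i.i.d. sequence with law $\theta_c^*$.

Let $\bar\theta$ be the empirical law of the first $m$ records. By the method of types, $\Delta(\theta_c^*,\bar\theta)\le(d+1)\iota/m$ for all true cells and all $m\le N$, except with probability $|A|\sigma Ne^{-\iota}$. For $m=m_c\ge1$ we also have $\|\bar\theta-\hat\theta_c\|_1\le2d/m$. Now (3) gives the first claim, which is trivial when $m_c=0$.

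For the second claim, put $\lambda=1/\iota$. Every $r\ge e^{-\iota}$ satisfies
$$r^{-\lambda}-1+\lambda(r-1)\le9(\sqrt r-1)^2.$$
For $r\le1/4$, this holds because the left side is at most $e-1$. For $r\ge1/4$, the inequality $r^{-\lambda}\le1+\lambda(1/r-1)$ bounds the left side by $(r-1)^2/r\le9(\sqrt r-1)^2$.

Take $r=\hat\theta_c(v)/\theta^*_c(v)$ and average over $v\sim\theta_c^*$. The mean of $1-r$ is the mass of $\hat\theta_c$ outside the support of $\theta_c^*$, which is exactly what those values contribute to $\Delta$. Thus $\mathbb E\,r^{-\lambda}\le1+9\Delta(\theta_c^*,\hat\theta_c)$.

Apply Ville's inequality one factor at a time. Except with probability $e^{-\iota}$ per action,
$$\lambda\Lambda_a(G_a^*)\le\iota+9\sum_{\text{visits to }c\in G_a^*}\Delta(\theta_c^*,\hat\theta_c).$$
By the first claim, the right side is at most $\iota+36\sigma d\iota^2$. □

### 3.2. From Cells to Transitions

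The next lemma is a form of the Hellinger chain rule (Jayram, 2009). We prove the version we need.

**Lemma 3.2.** *Let $p=Q^{G,\theta}(\cdot|x)$ and $q=Q^{G,\theta'}(\cdot|x)$. Let $w(y)=\min\big(1,\sum_c\Delta(\theta_c,\theta_c')\big)$, summing over the cells of $G$ active at $(x,y)$. Then $\Delta(p,q)\le16\,\mathbb E_pw$.*

*Proof.* Number the factors in the order of $G$, and let $p_i,q_i$ be the conditional laws of $y_i$. Define $q'$ by $q_i'=q_i$ while $\sum_{l\le i}\Delta(p_l,q_l)\le1$, and $q_i'=p_i$ afterwards.

Let $\alpha_i=1-\Delta(p_i,q_i')/2$. Then $\prod_i\alpha_i\ge1-w/2\ge1/(1+w)$. The functions $\sqrt{p_iq_i'}/\alpha_i$ are conditional laws, so $\sum_y\sqrt{pq'}/\prod_i\alpha_i=1$. With $I=\sum_y w\sqrt{pq'}$, this gives $1-\sum\sqrt{pq'}\le I$, that is, $\Delta(p,q')\le2I$. Hence
$$I=\mathbb E_pw+\sum w\sqrt p\,(\sqrt{q'}-\sqrt p)\le2\mathbb E_pw+\tfrac14\Delta(p,q')\le2\mathbb E_pw+\tfrac I2,$$
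and $I\le4\mathbb E_pw$.

Finally, $q'(y)=q(y)$ unless $w(y)=1$. So $\sqrt{pq}\ge(1-w)\sqrt{pq'}$, which gives $\Delta(p,q)\le4I$. □

## 4. Structure Learning Problem

### 4.1. Structure Learning Algorithm

The *score* of $G\in\mathcal G_a$ is its predictive loss $-\sum_{u:a_u=a}\ln\hat Q^G_u(y_u)$ (Dawid, 1984). It differs from $\Lambda_a(G)$ by a term independent of $G$.

A *model* consists of a structure $G_a\in\mathcal G_a$ and a table for each action. It is *plausible* if, for every $a$:

1. the score of $G_a$ is within $38\sigma d\iota^3$ of the least score in $\mathcal G_a$; and
2. $\Delta(\theta_c,\hat\theta_c)\le b_c$ for all $c\in G_a$.

Plausible models always exist. Keeping all well scoring structures is Occam's window (Madigan & Raftery, 1994), and planning optimistically over a likelihood window follows Liu et al. (2023).

### 4.2. How Long a Plausible Model Can Be Wrong

There may be exponentially many structures, with incompatible orders. But $\ln\hat Q_u^G(y)$ is *linear* in the indicator vector of $G$, whatever the order of $G$. The following lemma turns this into a bound on exploration.

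Its conclusion has the form of an eluder bound (Russo & Van Roy, 2013). Since $\Delta$ is not linear in $G$, we first replace it by sampled log-likelihood ratios. We then use the determinant argument from linear bandits (Dani et al., 2008). No lower bound on the true probabilities is needed.

**Lemma 4.1.** *For $j\le J$, let $p_j$ and $q_j^G$ ($G\in\mathcal G$) be distributions on a finite set, which may depend on $j$, with $\mathrm{KL}(p_j\|q_j^G)\le B$. Suppose the functions $G\mapsto\ln(p_j(y)/q_j^G(y))$, over all $j$ and all $y$ with $p_j(y)>0$, span a space of dimension at most $r$. Let $\beta\ge1$, and let $G_1,\dots,G_J$ satisfy $\sum_{l<j}\Delta(p_l,q_l^{G_j})\le\beta$ for every $j$. Then*
$$\sum_j\Delta(p_j,q_j^{G_j})\le1400\,\beta r\ln\big(1+J^2(B+2)\big).$$

*Proof.* Put $\gamma_l=\Delta(p_l,q_l^{G_l})\le2$. We build a random $J\times J$ matrix $M$ with independent rows.

With probability $\gamma_l/(70\beta)$, row $l$ is *sampled*. In that case we draw $m_l=\lceil3/\gamma_l\rceil$ independent points from $p_l$, and let $M_{lj}$ be the sum of $\ln(p_l/q_l^{G_j})$ over these points. Otherwise the row is zero.

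The rank of $M$ is at most $r$. Since $m_l\le5/\gamma_l$, a row uses at most $1/(14\beta)$ points in expectation. Call $j$ *good* if $M_{jj}\ge1$ and $\sum_{l<j}M_{lj}^2\le1$.

*Lower bound on the number of good indices.* Given that row $j$ is sampled,
$$\mathbb E\,e^{-M_{jj}/2}=(1-\gamma_j/2)^{m_j}\le e^{-3/2}.$$
So $M_{jj}\ge1$ with conditional probability at least $1-1/e\ge1/2$.

Every real $z$ satisfies $\min(1,z^2)\le7(1-e^{-z/2})^2$. Given that row $l$ is sampled, (4) yields $\mathbb E(1-e^{-M_{lj}/2})^2\le m_l\Delta(p_l,q_l^{G_j})$. Therefore
$$\mathbb E\sum_{l<j}\min(1,M_{lj}^2)\le\frac7{14\beta}\sum_{l<j}\Delta(p_l,q_l^{G_j})\le\frac12.$$
With probability at least $1/2$ this sum is below 1, and then $\sum_{l<j}M_{lj}^2<1$. That event is independent of row $j$. So $j$ is good with probability at least $\gamma_j/(280\beta)$.

*Upper bound on the number of good indices.* Let $M_l$ be row $l$, and let $\Sigma_j=I+\sum_{l<j}M_l^\top M_l$. If $j$ is good, Cauchy–Schwarz gives
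$$1\le M_{jj}^2\le(M_j\Sigma_j^{-1}M_j^\top)(\Sigma_j)_{jj}\le2M_j\Sigma_j^{-1}M_j^\top,$$
so $\det\Sigma_{j+1}\ge\frac32\det\Sigma_j$. The determinants never decrease. By the rank bound,
$$\det\Sigma_{J+1}\le\Big(1+\sum_{l,j}|M_{lj}|\Big)^{2r}.$$
So at most $5r\ln(1+\sum|M_{lj}|)$ indices are good.

Since $\mathbb E_p|\ln(p/q)|\le\mathrm{KL}(p\|q)+2$, we have $\mathbb E|M_{lj}|\le B+2$. Jensen's inequality now gives
$$\sum_j\frac{\gamma_j}{280\beta}\le5r\ln\big(1+J^2(B+2)\big).\qquad□$$

Now let the transitions arrive in consecutive nonempty *phases*. At the start of each phase some plausible model is chosen. Let $Q_u$ be its prediction for transition $u$, and define
$$\Delta_u=\Delta(P_u,Q_u),\qquad\mathcal E_j=\min\Big(1,\sum_{u\text{ in phase }j}\Delta_u\Big).$$

**Lemma 4.2.** *Suppose the FMDP has this level. With probability at least $1-\delta/(2N)$, the true model is always plausible and*
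$$\sum_j\mathcal E_j\le c_0|A|\sigma Dd\,\iota^4,\qquad c_0=4\cdot10^7.$$

*Proof.* *Step 1: the window.* We have
$$\mathbb E_{P_u}\sqrt{\hat Q_u^G/P_u}=1-\tfrac12\Delta(P_u,\hat Q_u^G)\le e^{-\Delta(P_u,\hat Q_u^G)/2},$$
and $|\mathcal G_a|\le e^{\sigma\iota}$. Apply Ville's inequality and a union bound. Except with probability $|A|e^{-\iota}$, at all times and for all $a$ and $G$,
$$\sum_{u:a_u=a}\Delta(P_u,\hat Q_u^G)\le\Lambda_a(G)+2(\sigma+1)\iota\le\Lambda_a(G)+\sigma d\iota^3.$$
In particular $\Lambda_a(G)\ge-\sigma d\iota^3$. With Lemma 3.1, this makes the true model plausible. Moreover, a structure $G$ of a plausible model has $\Lambda_a(G)\le75\sigma d\iota^3$, so
$$\sum_{\text{past }u:\,a_u=a}\Delta(P_u,\hat Q_u^G)\le\beta:=76\sigma d\iota^3.\tag{5}$$

*Step 2: errors of structure.* Fix the realized history and an action $a$. Let $G_{j,a}$ be the structure chosen for $a$ in phase $j$. Let $p_j$ and $q_j^G$ be the products of $P_u$ and of $\hat Q_u^G$ over the transitions of phase $j$ with $a_u=a$.

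By (1), $\ln(p_j/q_j^G)$ is affine in the indicator vector of $G$. By (4) and (5), Lemma 4.1 applies with $r=2D$, $J\le N$ and $B=N\sigma\iota\ge Nn\iota$. Its logarithm is at most $\ln(2N^3\sigma\iota)\le2\iota$. Using (4) again,
$$\sum_j\min\Big(1,\sum_{u\text{ in phase }j,\ a_u=a}\Delta(P_u,\hat Q_u^{G_{j,a}})\Big)\le\tfrac43\cdot1400\cdot76\cdot4\;\sigma Dd\iota^4.\tag{6}$$

*Step 3: errors of tables.* For $u$ in phase $j$, let $w_u(y)=\min(1,\sum_cb_c)$. The sum is over the cells of $G_{j,a_u}$ active at $(x_u,y)$, with their current radii. There are at most $|A|\sigma D$ cells in all, so $\sum_uw_u(y_u)\le4|A|\sigma Dd\iota^2$.

Since $\mathbb Ee^{-w}\le e^{-\mathbb Ew/2}$ for $0\le w\le1$, Ville's inequality gives, except with probability $e^{-\iota}$,
$$\sum_u\mathbb E_{P_u}w_u\le8|A|\sigma Dd\iota^2+2\iota.\tag{7}$$

*Step 4: combination.* At most $|A|\sigma D\iota$ phases contain a refresh, and each has $\mathcal E_j\le1$. In any other phase, the chosen tables stay within their radii. Write $\hat Q_u=\hat Q_u^{G_{j,a_u}}$. Then (3) and Lemma 3.2 give
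$$\Delta_u\le2\Delta(P_u,\hat Q_u)+32\,\mathbb E_{\hat Q_u}w_u\le66\,\Delta(P_u,\hat Q_u)+64\,\mathbb E_{P_u}w_u.$$
The function $\min(1,\cdot)$ is subadditive, so (6), summed over $a$, and (7) give the claimed bound.

The total failure probability is at most $(|A|\sigma N+2|A|+1)e^{-\iota}\le\delta/(2N)$. □

## 5. Score-and-Bid

Besides $R$ and the classes, Score-and-Bid takes only $\epsilon$ and $\delta$. Each level bids an optimistic return, the highest bidder acts, and a level that falls too far short of its bids is closed. The span penalty in a bid comes from REGAL (Bartlett & Tewari, 2009). Checking optimistic models against their earnings follows Maillard et al. (2013).

Time is divided into *stages* of lengths $N=2,4,8,\dots$. In each stage, every level $k$ starts a fresh copy of the learner of Sections 3 and 4, and sets
$$W_k=8c_0|A|\sigma_kD_kd\,\iota_k^4,\qquad L_k=\Big\lfloor\frac{\epsilon N}{8k(k+1)W_k}\Big\rfloor.$$

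The *bid* of a level with $L_k\ge1$ is the largest value of
$$\rho-3\max_xh(x)/L_k.$$
The maximum is over plausible models $Q$, functions $h:S\to[0,L_k/3]$, and numbers $\rho$ satisfying (2) with $Q$ in place of $P$. It exists by compactness. Taking $h=0$ shows that bids lie in $[\rho_0,1]$, where $\rho_0=\min_x\max_aR(x,a)\ge0$.

**Algorithm 1: one stage of Score-and-Bid.** Open every level with $L_k\ge1$ and set its *deficit* to 0. Repeat the following, stopping as soon as $N$ steps have passed.

1. If no level is open, take an action maximizing $R(x,\cdot)$ and return to line 1.
2. Choose the open level $k$ with the highest bid. Let $(Q,h,\rho)$ attain that bid.
3. For a phase of $L_k$ steps, take actions maximizing the right side of (2) under $Q$. Give the transitions to level $k$ only.
4. Add the bid minus the phase's mean reward to the deficit of $k$. Close $k$ if its deficit exceeds $W_k$.

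**Lemma 5.1.** *Suppose the FMDP has level $K$, and $L_K\ge1$ in a stage of length $N$. With probability at least $1-\delta/N$, level $K$ stays open and finds the true model plausible throughout the stage.*

*Proof.* Consider phase $j$ of level $K$, with $L=L_K$. Put $\kappa=\max h/L\le1/3$ and $\phi=1-h/L\in[1-\kappa,1]$. For a step $u$ of the phase, define
$$g_u(y)=\sqrt{\phi(y)/\mathbb E_{Q_u}\phi},\qquad f=g_u-1\le1.$$
Write $p=P_u$ and $q=Q_u$, and expand $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$. This gives
$$\mathbb E_pf\le\mathbb E_qf+\big(\tfrac12\mathbb E_qf^2+2\Delta_u\big)+\Delta_u=3\Delta_u,$$
because $f+f^2/2=(g_u^2-1)/2$ has mean zero under $q$.

Call step $u$ *counted* if the sum of $\Delta_v$ over the steps $v\le u$ of its phase is at most 1. This is decided before $y_u$ is drawn. By Ville's inequality, except with probability $e^{-\iota}\le\delta/(2N)$, at all times
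$$\sum_{u\text{ counted}}\ln g_u(y_u)\le\iota+3\sum_{u\text{ counted}}\Delta_u\le\iota+3\sum_j\mathcal E_j.\tag{8}$$

By (2) and the choice of action, $\mathbb E_{Q_u}\phi\le\phi(x_u)-(\rho-R_u)/L$. Also $\rho-R_u\ge-1$ and $0\le1/\phi-1\le3\kappa/2$. Hence
$$\ln\frac{\phi(x_u)}{\mathbb E_{Q_u}\phi}\ge\frac{\rho-R_u}{L\phi(x_u)}\ge\frac{\rho-R_u-3\kappa/2}{L}.$$
The counted steps form a prefix of the phase. Over them, the terms $\ln(\phi(y_u)/\phi(x_u))$ telescope to at least $\ln(1-\kappa)\ge-3\kappa/2$. Uncounted steps occur only if $\mathcal E_j=1$, and they add at most 1 to $\sum_u(\rho-R_u)/L$. So a completed phase increases the deficit by
$$\rho-3\kappa-\frac1L\sum_{u\text{ in phase }j}R_u\ \le\ 2\sum_{u\text{ counted in phase }j}\ln g_u(y_u)+\mathcal E_j.$$
By (8) and Lemma 4.2, the deficit never exceeds $2\iota+7\sum_j\mathcal E_j\le W_K$. □

We can now prove the main theorem.

**Theorem 5.2.** *Let $0<\epsilon,\delta<1$, and suppose the FMDP has level $K$. There is an absolute constant $c$ for which the following holds with probability at least $1-\delta$. For all $t\ge1$, all $H\ge0$ and all $H$-attainable $\rho$, Score-and-Bid satisfies*
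$$\sum_{u\le t}(\rho-R_u)\le\frac{\epsilon t}2+c\,K^2|A|\sigma_KD_Kd\;\frac H\epsilon\,\ln^5\frac{|A|\sigma_KD_Kd\,t}\delta.$$
*In particular, its return is at least $\rho-\epsilon$ at all times after $\tilde O(|A|\sigma_KD_Kd\,H/\epsilon^2)$ steps.*

*If an optimal policy has $\epsilon$-return mixing time $T(\epsilon)$, the return is at least $U^*-2\epsilon$ at all times after:*

1. *$\tilde O\big(n|A|d^{K+1}T(\epsilon)/\epsilon\big)$ steps for SSLP;*
2. *$\tilde O\big(\binom nKn^2|A|d^{K+1}T(\epsilon)/\epsilon\big)$ steps for SLP;*
3. *$\tilde O\big(\binom{2n}Kn^2|A|d^{K+1}T(\epsilon)/\epsilon\big)$ steps with unknown synchronic arcs;*
4. *$\tilde O\big(\binom{2n}Kn^2|A|d^{2K+1}T(\epsilon)/\epsilon\big)$ steps with decision trees of depth $K$.*

*Proof.* The failure probabilities in Lemma 5.1 sum to at most $\delta$ over the stages. Assume no failure occurs, and consider any prefix of a stage of length $N$. Let $o_u$ be the winning bid in force at step $u$, or $\rho_0$ if no level is open.

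*Earnings against bids.* No deficit ever exceeds $W_k+1$. An unfinished phase loses at most $L_k$, and a step with no open level earns at least $\rho_0$. Thus
$$\sum_u(o_u-R_u)\le\sum_kL_k(W_k+2)\le\sum_k\frac{\epsilon N}{4k(k+1)}\le\frac{\epsilon N}4.$$

*Bids against the benchmark.* Suppose first that $L_K\ge1$. Then level $K$ always bids at least $\rho-3H/L_K$. If $H\le L_K/3$, the true model shows this; otherwise that number is negative. Also $L_K\ge\epsilon N/(16K(K+1)W_K)$.

Suppose instead that $L_K=0$. Then $N\le8K(K+1)W_K/\epsilon$, and (2) gives $o_u\ge\rho_0\ge\rho-H$.

In both cases,
$$\sum_u(\rho-o_u)\le48K(K+1)W_KH/\epsilon.$$

At most $\log_2(t+1)$ stages begin by time $t$, and their lengths sum to at most $2t$. Adding the two displays over these stages proves the inequality. The four cases follow from Lemma 2.1 and the values of $\sigma_K$ and $D_K$. □

## 6. Lower Bounds

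### 6.1. The Cost of Unknown Arcs

**Theorem 6.1.** *Let $K\ge2$, $n\ge10K$, $|A|\ge3$, $H\ge nd$, $0<\epsilon\le1/12$ and $m=\lfloor n/(10K)\rfloor$. Let*

*(a) $M=(|A|-2)\,m^K(d-1)^K$, or*

*(b) $M=(|A|-2)\,m^{K+1}$, provided $d\ge20$.*

*There is a family of instances of problem 3 with a common reward, in which $U^*$ is $H$-attainable and $T(\epsilon)\le\lceil H/\epsilon\rceil$, with the following property. For every algorithm and every $t$ with $H/\epsilon^2\le t<MH/(576\epsilon^2)$, on some instance the return at time $t$ is below $U^*-\epsilon$ with probability greater than $1/4$.*

*Proof.* Put $\lambda=1/H$, $\gamma=12\epsilon$ and $\lambda'=(1+\gamma)\lambda$. We adapt the two-state chain of Jaksch et al. (2010).

*Common parts.* The state contains a *register* of $\ell\le(K+1)m$ factors, in groups of $m$. One action rotates it. Another adds 1 modulo $d$ to its first entry. The remaining *pull* actions leave it unchanged. Any content can be written in at most $\ell d\le H/2$ steps.

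Each group has a *filtered copy*, which keeps the first nonzero entry of the group's new content and sets the others to zero. One prefix flag per entry computes this with in-degree 2. The position kept, if there is one, is *selected*.

There are also a binary *coin* and a *payoff* factor. The reward is 1 when the payoff is nonzero, and 0 otherwise. A zero payoff is replaced by the new coin. A nonzero payoff becomes 0 with probability $\lambda$, and 1 otherwise. All factors start at zero, and unused factors are always set to zero.

We define $M$ *arms*, at most one of which is pulled in any step. In a *null* FMDP, the coin is always 1 with probability $\lambda$. Each arm has an FMDP whose kernel equals the null kernel except when that arm is pulled. There the coin is 1 with probability $\lambda'$, and $\mathrm{KL}(\text{null}\,\|\,\text{arm})\le2\lambda\gamma^2$ for the next state.

*Family (a).* Use $K$ groups. An arm consists of a pull action and, for each group, a selected position and its nonzero value. In that arm's FMDP, the parents of the coin are the $K$ corresponding filtered entries. The divergence is at most $(\lambda'-\lambda)^2/(\lambda'(1-\lambda'))\le2\lambda\gamma^2$.

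*Family (b).* Use groups $0,\dots,K$. An arm consists of a pull action and selected positions $j_0,\dots,j_K$. No factor can read $K+1$ positions, so we combine additive secret sharing with a change of order.

Work in $\mathbb Z_4$. Let $\nu$ be the law with $\nu(1)=\lambda$, $\nu(3)=\lambda'$ and $\nu(0)=\nu(2)$. The null generates these further factors:

- independent uniform shares $r_1,\dots,r_K$, and their sum $V$;
- $V'=V+\xi$, with independent noise $\xi\sim\nu$;
- for $g\ge1$ and $j\le m$, the value $z_{g,j}=r_g$ if $j$ is selected in group $g$, and $z_{g,j}=\perp$ otherwise;
- for $j\le m$, the value $v_j=V'+2\cdot\mathbf 1[j\text{ is selected in group }0]$;
- for $j\le m$, the pair $z_j^+=(z_{K,j},V')$, which takes at most 20 values.

The coin is $\mathbf 1[V'-V=1]$. In total there are $(4K+5)m+K+4\le n$ factors, each with at most $K$ parents.

Fix an arm and write $z_g=z_{g,j_g}$. Under the arm's action, its FMDP generates the same factors in another order.

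1. Each $z_g$ is uniform on $\mathbb Z_4$ if $j_g$ is selected, and $\perp$ otherwise.
2. If no $z_g$ is $\perp$, then $v_{j_0}=\sum_gz_g+\xi$ with $\xi\sim\nu$. Otherwise $v_{j_0}$ is uniform.
3. Set $V'=v_{j_0}+2\cdot\mathbf 1[j_0\text{ is selected}]$ and $z^+_{j_K}=(z_K,V')$.
4. Draw $r_1,\dots,r_K$ in turn, with joint law proportional to $\nu(V'-\sum_gr_g)\prod_{g:z_g\ne\perp}\mathbf 1[r_g=z_g]$.
5. Compute all remaining factors by the null's deterministic rules.

In step 4, $r_g$ needs only $r_1,\dots,r_{g-1}$, $z_g,\dots,z_{K-1}$ and $z^+_{j_K}$. These are $K$ parents, so the in-degree is again at most $K$.

Step 4 uses the null's conditional law of the shares given $(z_1,\dots,z_K,V')$. In both networks, the other factors in the list are the same functions of the shares and $V'$. It therefore suffices to compare the laws of $(z_1,\dots,z_K,V')$.

- If some $j_g$ with $g\ge1$ is not selected, then $V'$ is uniform and independent of the $z_g$ in both networks.
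- If $j_1,\dots,j_K$ are selected and $j_0$ is not, then $V'=\sum z_g+\xi$ in both.
- If all are selected, the arm's network has $V'=V+\xi+2$. The coin is then 1 with probability $\nu(3)=\lambda'$. The divergence is $(\lambda'-\lambda)\ln(1+\gamma)\le\lambda\gamma^2$.

*The optimal return.* Let $\rho=(1+\gamma)/(2+\gamma)\ge\frac12+2\epsilon$ and $h_0=HR/(2+\gamma)$. In an arm's FMDP, $R+P_ah_0-h_0$ always lies in $[0,\rho]$, and it equals $\rho$ when the arm is pulled.

Let $\mathrm{dist}$ count the moves needed to reach a fixed register content that pulls the arm. Then $h=h_0+\ell d-\mathrm{dist}$ lies in $[0,H]$ and satisfies (2). Hence $U^*=\rho$. The policy that writes this content and keeps pulling has expected total reward within $H$ of $\rho t$. This gives $T(\epsilon)\le\lceil H/\epsilon\rceil$.

*Information.* Under the null, the reward is a symmetric two-state chain with flip probability $\lambda$, whatever the algorithm does. The return has mean at most $1/2$ and variance at most $1/(4\lambda t)\le\epsilon^2/4$. So it reaches $\frac12+\epsilon$ with probability at most $1/4$.

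Suppose it reached $U^*-\epsilon$ with probability at least $3/4$ in every arm's FMDP. Pinsker's inequality and the chain rule for KL then give, for every arm,
$$\tfrac12\le2\lambda\gamma^2\,\mathbb E_{\rm null}[\text{number of pulls of the arm}].$$
Summing over arms gives $t\ge M/(4\lambda\gamma^2)=MH/(576\epsilon^2)$, a contradiction. □

Fix $K\ge2$ and $d\ge20$, and let $n$ be large. In the range of Theorem 6.1, the learning time of problem 3 lies between
$$\Omega\big(n^{K+1}|A|H/\epsilon^2\big)\quad\text{and}\quad\tilde O\big(n^{K+2}|A|H/\epsilon^2\big).$$
The lower bound holds even for algorithms that are given $K$ and $H$.

For large $n$, a family like (b) cannot exist under the independence criterion. There, each arm would change some function $P_{i,a}(v|\cdot)$, and these changes would have disjoint supports. They lie in a space of dimension at most $\binom nKd^K$, which bounds the number of arms per action.

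### 6.2. Undirected Dependence

Theorem 5.2 does not extend to sparse undirected models.

**Proposition 6.2.** *Let $n$ be even, $d=2$ and $|A|=3$. Allow $P_a(\cdot|x)$ to be proportional to a product of functions of two variables, with each variable in at most three of them. For every algorithm and every $t$, there is such an MDP in which $1/2$ is $(n+1)$-attainable, but the return at time $t$ is 0 with probability at least $1-t2^{-n/2}$.*

*Proof.* Use a register of $n/2$ bits as above, flags $f_1,\dots,f_{n/2}$ that start at zero, and a secret word $z$. The reward is $f_1$. Pairwise constraints update the register, force $f_l=f_{l+1}$, and permit $f_l=1$ only if the new register entry $l$ equals $z_l$.

The flags are therefore all zero unless the register equals $z$. In that case they are all one with probability $1/2$. The function $h=f_1+n-\mathrm{dist}$ verifies (2) for $\rho=1/2$.

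Run the algorithm with the flags held at zero. It sees at most $t$ register contents, so some $z$ is seen with probability at most $t2^{-n/2}$. Until $z$ is seen, this run agrees with the run on the MDP with secret $z$. □

## 7. Conclusion and Future Work

Structure learning in FMDPs is possible without the independence criterion, Condition 1, or knowledge of the in-degree or mixing time. The property that makes this work is that a network's log-likelihood is linear in its structure, whatever its order. For unknown synchronic arcs, in the range of Theorem 6.1, the dependence on $|A|$, $H$ and $\epsilon$ is optimal up to logarithms.

Two questions remain open. The first is the gap between our bounds. Up to logarithms, it is a factor $n$ for fixed $K\ge2$ and $d\ge20$, and at most $2^{O(K)}n^2d$ wherever Theorem 6.1(a) is nonvacuous. The second is computational. The algorithm of Rosenberg & Mansour is efficient given a planning oracle, and we have no such implementation of Score-and-Bid.
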